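# A Short Analysis of Semidefinite Rounding for Graph Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximization graph partition problem (MAX-GP), one selects $k$ of the $n$ nodes of a graph with non-negative edge weights so as to maximize an objective $w(S)$. The algorithm of Han, Ye and Zhang rounds an optimal solution of a semidefinite programming (SDP) relaxation, corrects the size of the set greedily, and keeps the best of many trials. Their main theorem bounds its performance ratio for Dense-Subgraph, Max-Cut, Max-Not-Cut and Max-Vertex-Cover. We give a short proof of this theorem, for the same algorithm and the same ratio. One elementary inequality for the maximum of independent samples replaces the auxiliary random variable, the bounds on its range and the tail estimate of the original proof. The ratio is obtained in expectation, with no $\epsilon$ lost to sampling. For Max-Bisection, two trials suffice.

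**Key words.** Graph partition, Max-Bisection, randomized rounding, performance ratio, semidefinite programming.

## 1 Introduction

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with edge weights $w_{ij}\ge0$, and let $1<k<n$ be an integer. MAX-GP asks for a set $S$ of $k$ nodes maximizing the total weight $w(S)$ of the *counted* edges. An edge is counted

- in *Dense-$k$-Subgraph* (DSP), if both of its ends are in $S$;
- in *Max-Cut* (MC), if exactly one end is in $S$;
- in *Max-Not-Cut* (MNC), if both ends or neither are in $S$;
- in *Max-Vertex-Cover* (MVC), if at least one end is in $S$.

All four problems are NP-hard. A randomized algorithm has performance ratio $R$ if, on every instance, its output is feasible and has expected value at least $R$ times the optimum $w^*$.

For MC with $k=n/2$, known as Max-Bisection, Frieze and Jerrum [4] followed the rounding of Goemans and Williamson [5] by a greedy correction and obtained the ratio $0.651$. Ye [13] raised it to $0.699$. Srivastav and Wolf [11] applied SDP to DSP, and Feige and Langberg [3] to all four problems. Han, Ye and Zhang [7] then introduced a rounding adapted to $k/n$. Their Theorem 1 states that its ratio is at least an explicit max–min quantity $R_k^*$.

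Halperin and Zwick [6] and Jäger and Srivastav [8] later improved the ratios by refining the relaxation and the rounding. Different algorithms, built on SDP hierarchies, reach about $0.858$ for MC [10] and $0.8776$ for Max-Bisection [1].

Our contribution is a simpler proof of the theorem of [7]. We do not improve the best known ratios.

The difficulty is that the value of the rounded set and the loss from correcting its size are dependent. The usual remedy, due to Frieze and Jerrum, is used in [3, 7, 13] and as recently as [12]. One adds a size penalty to the value, bounds the range of the resulting random variable, and shows by a tail estimate that one of $O(\epsilon^{-1}\log\epsilon^{-1})$ trials nearly reaches its mean.

We instead separate the two dependent quantities. If $1\le L\le T$, and $M$ is the largest of $T$ independent copies of $W$, then
$$\mathrm E[LW]\le \mathrm E[L]\,\mathrm E[M],$$
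however $L$ and $W$ depend on each other. We apply this with $W$ the final value of a trial and $L$ the bound on the factor lost in correcting its size. The theorem then follows in two lines from the estimates for a single trial. The $\epsilon$ discarded in [7] does not arise, and we do not need $n/k$ or $n/(n-k)$ to be bounded.

The single-trial estimates (Lemmas 1–3) use the arguments of [5, 7, 11], which we give once for all four problems. For the explicit DSP constant, one smoothing step replaces the five-case analysis of [7].

Section 2 describes the algorithm, and Section 3 proves the theorem from three estimates. The estimate on the size of the rounded set is also proved there. Section 4 proves the two estimates that depend on the objective.

## 2 SDP Relaxation and Rounding Method for MAX-GP

The relaxation and algorithm in this section are those of [7]. For MC and MNC we have $w(S)=w(V\setminus S)$, so for these two problems we assume $k\ge n/2$. Put $\kappa=2k/n-1$.

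Encode $S$ by signs $x_0,\dots,x_n$, with $i\in S$ exactly when $x_i=x_0$. The indicator that the edge $ij$ is counted is $q(x_0x_i,x_0x_j,x_ix_j)$, for the affine function $q$ below. The integer $d$ will govern the cost of size adjusting.

| Problem | $q(x,y,z)$ | $d$ |
|---|---|---|
| DSP | $(1+x+y+z)/4$ | 2 |
| MC | $(1-z)/2$ | 1 |
| MNC | $(1+z)/2$ | 2 |
| MVC | $(3+x+y-z)/4$ | 1 |

The relaxation, over symmetric matrices indexed by $0,\dots,n$, is
$$
\begin{aligned}
w^{SDP}:=\text{Maximize}\quad&\sum_{1\le i<j\le n}w_{ij}\,q(X_{0i},X_{0j},X_{ij})\\
\text{subject to}\quad&\sum_{i=1}^nX_{0i}=\kappa n,\qquad \sum_{i,j=1}^nX_{ij}=\kappa^2n^2,\\
&X_{ii}=1\quad(0\le i\le n),\qquad X\succeq0 .
\end{aligned}\tag{1}
$$
For MVC one also requires $X_{0i}+X_{0j}-X_{ij}\le1$. Every set of size $k$ gives a feasible matrix $xx^T$, so $w^{SDP}\ge w^*$.

Let $P=vv^T+(1-\kappa^2)\,\mathrm{diag}(0,1,\dots,1)$, where $v=(1,\kappa,\dots,\kappa)^T$. This matrix is positive semidefinite with unit diagonal.

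To *shrink* one side of a partition, repeatedly move to the other side a node $i$ with the least $\zeta(i)$. Here $\zeta(i)$ is the weight of the currently counted edges that would cease to be counted if $i$ were moved.

**Algorithm SDP-GP** (parameters $\theta\in[0,1]$ and a positive integer $T$)

**1. SDP Solving.** Find an optimal solution $\bar X$ of (1). As in [7], we take it to be exact.

Perform $T$ independent trials of Steps 2 and 3, and return the best set $\tilde S$.

**2. Randomized Rounding.** Draw a centered Gaussian vector with covariance $\theta\bar X+(1-\theta)P$, and let $\hat x$ be its sign vector. Put $S=\{i\ge1:\hat x_i=\hat x_0\}$ and $\delta=|S|/n$.

**3. Size Adjusting.** For DSP and MVC, shrink $S$ to size $k$ if $|S|>k$, and otherwise fill it up with arbitrary nodes. For MC and MNC, shrink the larger side to size $k$ if it has at least $k$ nodes, and otherwise shrink the smaller side to size $n-k$. Call the resulting set of size $k$ $\tilde S$. ■

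We use one standard fact about Gaussian vectors (see [5]). If two jointly normal variables have mean $0$, variance $1$ and covariance $\rho$, then the product of their signs has mean $\frac2\pi\arcsin\rho$. With
$$f_c(y)=\tfrac2\pi\arcsin\big(\theta y+(1-\theta)c\big),$$
this gives
$$\mathrm E[\hat x_0\hat x_i]=f_\kappa(\bar X_{0i}),\qquad \mathrm E[\hat x_i\hat x_j]=f_{\kappa^2}(\bar X_{ij})\qquad(i,j\ge1,\ i\ne j).\tag{2}$$

The ratio of [7] is expressed through the following three kinds of quantities.

*Deterioration.* Put $m=\max\{\delta n,k\}$ for DSP and MVC, and $m=\max\{\delta n,n-\delta n\}$ for MC and MNC. Define
$$r(\delta)=\begin{cases}\binom kd\big/\binom md&\text{if } m\ge k,\\[4pt] \binom{n-k}d\big/\binom{n-m}d&\text{if } m<k.\end{cases}\tag{3}$$

*Value.* Call $(x,y,z)$ *admissible* if
$$\begin{pmatrix}1&x&y\\x&1&z\\y&z&1\end{pmatrix}\succeq0$$
and, in the case of MVC, $x+y-z\le1$. Define
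$$\alpha=\inf\left\{\frac{q\big(f_\kappa(x),f_\kappa(y),f_{\kappa^2}(z)\big)}{q(x,y,z)}\ :\ (x,y,z)\text{ admissible},\ q(x,y,z)>0\right\}.\tag{4}$$

*Size.* For $c\in[-1,1]$, let
$$\tau(c)=\inf_{-1\le y<1}\frac{f_c(1)-f_c(y)}{1-y},\qquad b(c)=\frac{1-f_c(1)+(1-c)\tau(c)}2 .$$
The numbers $\beta^+,\beta^-,\beta$ of [7] are $2b(-\kappa),2b(\kappa),2b(\kappa^2)$. For $\eta\in[-1,1]$, define
$$\beta_1=\begin{cases}b(-\kappa)&\text{if }\eta\ge0,\\1-b(\kappa)&\text{if }\eta<0,\end{cases}\qquad\quad \beta_2=\frac{b(\kappa^2)}2-\frac{1-f_{\kappa^2}(1)}{4n}.$$

## 3 Analysis of the SDP-GP Algorithm

A single trial satisfies the following estimates, proved in Lemmas 1, 2 and 3 respectively:
$$\mathrm E[\eta\delta]\ge\eta\beta_1,\qquad \mathrm E[\delta(1-\delta)]\ge\beta_2,\tag{5}$$
$$w(\tilde S)\ge r(\delta)\,w(S),\tag{6}$$
$$\mathrm E[w(S)]\ge\alpha\, w^*.\tag{7}$$
The next proposition takes us from one trial to the best of $T$. We write $a^+=\max\{a,0\}$.

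**Proposition 1** *Let $W$ and $L$ be bounded random variables with $1\le L\le T$, where $T$ is an integer. If $M$ is the maximum of $T$ independent copies of $W$, then*
$$\mathrm E[LW]\le\mathrm E[L]\,\mathrm E[M].$$

**Proof.** Take the copies $W_1,\dots,W_T$ independent of $(W,L)$, and put $W_0=W$. For $0\le t\le T$, let
$$D_t=\Big(W_t-\max_{0\le s\le T,\ s\ne t}W_s\Big)^+$$
be the lead of $W_t$ over all the others. By symmetry, each $D_t$ has the same mean as $D_0=(W-M)^+$. At most one of $D_1,\dots,D_T$ is nonzero, and none exceeds $(M-W)^+$. Therefore
$$L(M-W)\ \ge\ (M-W)^+-T\,(W-M)^+\ \ge\ D_1+\dots+D_T-T D_0 .$$
The right side has mean zero. By independence, the left side has mean $\mathrm E[L]\,\mathrm E[M]-\mathrm E[LW]$. ■

Following [7], define
$$R(\eta,\gamma,\theta)=\min_{\delta}\ r(\delta)\Big(\alpha+\gamma\big(\eta\beta_1-\eta\delta\big)+\gamma\big(\beta_2-\delta(1-\delta)\big)\Big),\tag{8}$$
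$$R_k^*=\max\{R(\eta,\gamma,\theta):\ -1\le\eta\le1,\ \gamma\ge0,\ 0\le\theta\le1\}.\tag{9}$$
In (8) we let $\delta$ range over $\{0,1/n,\dots,1\}$. Minimizing over all of $[0,1]$, as in [7], can only lower the value.

The function $r$ can vanish only for MNC with $k=n-1$. If it does, then $R_k^*\le0$ and there is nothing to prove. So assume $r>0$, which gives $1\le1/r(\delta)\le\binom n2$.

**Theorem 1** *For any of the four problems, run SDP-GP with parameter $\theta$ and with $T\ge\max_\delta 1/r(\delta)$ trials. Then, for all $\eta\in[-1,1]$ and $\gamma\ge0$, the value $M$ of its output satisfies*
$$\mathrm E[M]\ \ge\ \frac{\alpha}{\mathrm E[1/r(\delta)]}\,w^*\ \ge\ R(\eta,\gamma,\theta)\,w^*.$$
*In particular, with a maximizing $\theta$ in (9), the performance ratio is at least $R_k^*$.*

**Proof.** For one trial, put $W=w(\tilde S)$ and $L=1/r(\delta)$. By (7), (6) and Proposition 1,
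$$\alpha w^*\le\mathrm E[w(S)]\le\mathrm E[LW]\le\mathrm E[L]\,\mathrm E[M].$$
This is the first inequality. By (8), every outcome of the trial satisfies
$$R(\eta,\gamma,\theta)\,L\le\alpha+\gamma\big(\eta\beta_1-\eta\delta\big)+\gamma\big(\beta_2-\delta(1-\delta)\big).$$
Taking expectations and using (5) gives $R(\eta,\gamma,\theta)\,\mathrm E[L]\le\alpha$, which is the second. ■

We next prove the size estimate, which does not involve the objective.

**Lemma 1** *The inequalities (5) hold.*

**Proof.** By the definition of $\tau$,
$$1-f_c(y)\ge1-f_c(1)+(1-y)\tau(c)\qquad(-1\le y\le1).$$
So if a family of numbers $y\in[-1,1]$ has average $c$, then the numbers $(1-f_c(y))/2$ have average at least $b(c)$.

By the constraints of (1), the families $(-\bar X_{0i})$, $(\bar X_{0i})$ and $(\bar X_{ij})$, with $1\le i,j\le n$, have averages $-\kappa$, $\kappa$ and $\kappa^2$. By (2), the corresponding numbers $(1-f_c(y))/2$ are $\Pr(i\in S)$, $\Pr(i\notin S)$ and, for $i\ne j$, $\Pr(\hat x_i\ne\hat x_j)$. Hence
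$$\mathrm E[\delta]\ge b(-\kappa),\qquad \mathrm E[1-\delta]\ge b(\kappa),\qquad 2\,\mathrm E[\delta(1-\delta)]+\frac{1-f_{\kappa^2}(1)}{2n}\ge b(\kappa^2),$$
where the last fraction comes from the $n$ terms with $i=j$. These inequalities give (5). ■

## 4 Approximation of DSP, MC, MNC and MVC

Two lemmas complete the proof of Theorem 1. The first is the averaging argument of Srivastav and Wolf [11].

**Lemma 2** *For each of the four problems, $w(\tilde S)\ge r(\delta)\,w(S)$.*

**Proof.** Suppose that the side being shrunk has $a$ nodes and that the current value is $w$. A counted edge contributes to $\zeta(i)$ for at most $d$ nodes $i$ of this side. Indeed, it can contribute only at its two ends, and for MC and MVC it contributes at one end only if the other end is on the opposite side.

The least $\zeta(i)$ is therefore at most $dw/a$. So the move retains at least the fraction
$$1-\frac da=\binom{a-1}d\Big/\binom ad$$
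of the value, and these fractions telescope to (3). Finally, adding nodes to $S$ cannot lower the value for DSP or MVC. ■

**Lemma 3** *For each of the four problems, $\alpha\ge0$ and $\mathrm E[w(S)]\ge\alpha w^*$.*

**Proof.** Apply Step 2 to the $3\times3$ matrix of an admissible triple, using the leading $3\times 3$ block of $P$. Since $q$ is affine, (2) shows that
$$p(x,y,z):=q\big(f_\kappa(x),f_\kappa(y),f_{\kappa^2}(z)\big)$$
is the probability that the edge between nodes 1 and 2 is counted. Thus $p\ge0$ and $\alpha\ge0$. Consequently $p\ge\alpha q$ on all admissible triples, including those with $q\le0$. Every triple $(\bar X_{0i},\bar X_{0j},\bar X_{ij})$ is admissible, so
$$\mathrm E[w(S)]=\sum_{i<j}w_{ij}\,p(\bar X_{0i},\bar X_{0j},\bar X_{ij})\ge\alpha\, w^{SDP}\ge\alpha\, w^*.\qquad■$$

For MC, MNC and MVC, (4) is the formula for $\alpha$ evaluated in [7]. For DSP, that paper defines $\alpha$ by (4) and then computes with a more explicit lower bound. Since (8) is increasing in $\alpha$, the next lemma shows that Theorem 1 covers this version too.

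Put $h=(1-\theta)(1+\kappa)^2$ and
$$\alpha_1=\inf_{0\le t\le\pi/2}\frac{4\theta(1-2t/\pi)}{2\cos t\,(1+\cos t)-h},\qquad \alpha_2=\inf_{0\le t\le2\pi/3}\frac{\theta(4-6t/\pi)}{1+3\cos t-h},$$
where each infimum is restricted to positive denominators.

**Lemma 4** *For DSP, $\alpha\ge\min\{\alpha_1,\alpha_2\}$.*

**Proof.** For $\theta=0$ the right side is zero, so let $\theta>0$. Take an admissible triple with $q>0$. The covariance matrix used in the proof of Lemma 3 is the Gram matrix of three unit vectors. Let $a_1,a_2,a_3$ be the angles between them, and put $s=(a_1+a_2+a_3)/2$. The quotient in (4) equals
$$\frac{4\theta(1-s/\pi)}{1+\cos a_1+\cos a_2+\cos a_3-h}.\tag{10}$$
Its numerator is $4\theta p\ge0$, so $s\le\pi$. Its denominator is $4\theta q>0$.

By the triangle inequality for angles, the numbers $u_l=s-a_l$ are non-negative, and they sum to $s$. Maximize $F=1+\sum_l\cos(s-u_l)$ over all non-negative triples with sum $s$, and choose a maximizer with as many zeros as possible. Any two positive coordinates $u,u'$ contribute
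$$2\cos\Big(s-\frac{u+u'}2\Big)\cos\frac{u-u'}2 .$$
The first cosine is positive, for otherwise $(u+u',0)$ would do at least as well and have an extra zero. Maximality then forces $u=u'$.

Up to order, the maximizer is therefore $(s,0,0)$, $(\frac s2,\frac s2,0)$ or $(\frac s3,\frac s3,\frac s3)$. The corresponding values of $F$ are
$$4\cos^2\tfrac s2,\qquad 2\cos\tfrac s2\,\big(1+\cos\tfrac s2\big),\qquad 1+3\cos\tfrac{2s}3,$$
and the first is at most the second. So (10) is at least the quotient defining $\alpha_1$ at $t=s/2$, or at least the quotient defining $\alpha_2$ at $t=2s/3$. In either case that quotient has a positive denominator. ■

The first inequality of Theorem 1 can also be used directly, without choosing $\eta$ and $\gamma$.

**Corollary 1** *For MC with $k=n/2$, the better of two trials has expected value at least*
$$\frac{\alpha}{1+\sqrt{1-4\beta_2}}\;w^*.$$

**Proof.** Here $1/r(\delta)=1+|2\delta-1|\le2$. By the Cauchy–Schwarz inequality and (5),
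$$\big(\mathrm E|2\delta-1|\big)^2\le1-4\,\mathrm E[\delta(1-\delta)]\le1-4\beta_2 .$$
Now apply Theorem 1 with $T=2$. ■

Numerically, $\theta=0.88$ gives $\alpha\approx0.8313$ and, for large $n$, $4\beta_2\approx0.9644$. The bound is then Ye's ratio $0.699$ [13].

## 5 Final Remarks

The four tables of [7] evaluate (8) at particular parameters for large $n$, and we have not recomputed them. For $d=2$ they replace $\binom t2/\binom a2$ in (3) by $t^2/a^2$. Since $\binom t2/\binom a2\ge(1-1/t)\,t^2/a^2$, Theorem 1 holds for that simplified function up to a factor $1-1/k$ for DSP and $1-1/(n-k)$ for MNC. The same lower-order loss is present, and neglected, in [7].

The high-probability form of the guarantee in [7] also follows. Let $w^*>0$ and $R=R(\eta,\gamma,\theta)\ge0$. Markov's inequality for the non-negative variable $w^*-M$ gives
$$\Pr\big(M\le(R-\epsilon)w^*\big)\le\frac{1-R}{1-R+\epsilon}\le\frac1{1+\epsilon}.$$
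So the best of $NT$ trials exceeds $(R-\epsilon)w^*$ with probability at least $1-(1+\epsilon)^{-N}$.

Proposition 1 says that the best of $T$ samples is, on average, at least as good as one sample from the distribution reweighted by $L$, which is what rejection sampling would produce. In the language of risk measures, it bounds an expectile by an expected maximum. Comparisons of this kind are known in that field [2, 9], and we claim no priority for the inequality itself. We know of no earlier use of it in the analysis of rounding.
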